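# On the Noise Threshold for the Curse of Dimensionality in Stochastic Control with a Smooth Deterministic Cost-to-Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much harder a nonlinear stochastic optimal control problem is than its noise-free version. The system is control-affine with additive noise of covariance $\Sigma$, the horizon is fixed, and the control cost is quadratic. The derivatives of the data and the Hessian of the deterministic cost-to-go are bounded independently of the state dimension. We show that the answer changes when $\operatorname{tr}\Sigma$ is of order one. Below a positive constant, regret $\rho$ is attained with $O(\rho^{-2-\eta})$ model evaluations in every dimension, for any $\eta>0$. Above a larger constant, and if the derivative bound is large enough, a fixed regret requires $e^{\Theta(\kappa)}$ evaluations in the worst case, up to a polynomial factor in $\operatorname{tr}\Sigma$. Here $\kappa$ is the largest dimension of a subspace that receives total noise variance at most one. The lower bound holds even if every deterministic open-loop problem can be solved at unit cost. For low nondegenerate noise, we also show that $N$ open-loop solutions determine the optimal stochastic control at a given state to within $O(N^{-1/2+\eta}\operatorname{tr}\Sigma)$, and that the exponent $1/2$ cannot be improved uniformly in the dimension. Model Predictive Control (MPC) is the case $N=1$.

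## I. INTRODUCTION

This paper concerns the computational cost of controlling the system
$$dx=(f(x)+g(x)u)\,dt+\epsilon\,dw,\qquad x\in\mathbb R^d,$$
so as to minimize $\mathbb E[\int_0^T(l(x_t)+\frac12|u_t|^2)dt+c_T(x_T)]$. The Wiener process $w$ has covariance $Q$, and we write $\Sigma=\epsilon^2Q$. The optimal feedback is determined by the Hamilton–Jacobi–Bellman (HJB) equation, and grid methods for this equation need work exponential in $d$.

Mohamed, Chakravorty, Goyal and Wang [1] compared this problem with its deterministic version, assuming that the deterministic HJB equation has a smooth solution. They showed that the Minimum Principle then identifies the global optimum. They also showed that shrinking horizon MPC loses only $O(\epsilon^4)$ on the noisy system. Estimates of this order go back to Fleming [2], and a discrete-time version is in [3].

The broader thesis of [1] is computational: the deterministic law is tractable, the stochastic law is not, and so little is gained by going beyond MPC. The evidence given there is the coupling among the Taylor coefficients of the stochastic cost-to-go, together with numerical experiments. This evidence concerns particular methods. It leaves open whether noise can make an easy problem hard for *every* method, and how much noise that takes.

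The query complexity of discrete-time dynamic programming is studied in [4]–[7]. In continuous time, multilevel Picard methods give polynomial bounds for semilinear heat equations under a coordinatewise Lipschitz condition [8], with applications to HJB equations in [9]. These methods can suffer from the curse of dimensionality for HJB equations outside that setting [10]; see [11] for a recent tractability result. Path integral methods [12], [13] require the noise to match the control channel. For the related problem of sampling, smoothness along a diffusion leads to quasi-polynomial [14] and polynomial [15] algorithms. The question raised by [1] needs bounds that are uniform as the noise vanishes or degenerates. It also needs lower bounds for problems whose deterministic version is easy.

**Contributions:** Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$. Define the *noise power* and the *quiet dimension* by
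$$\sigma^2=\operatorname{tr}\Sigma,\qquad \kappa=\max\{k\in\{0,\dots,d\}:\lambda_1+\dots+\lambda_k\le1\}.\tag{1}$$
We work under Assumptions A1–A3 below, which are global, dimension-free versions of those in [1], with a bound $M$. The results are as follows.

1. If $\sigma\le\sigma_0(M)$, there is no curse of dimensionality. Regret $\rho$ needs only $O(\rho^{-2-\eta})$ model evaluations.
2. If $\sigma$ and $M$ exceed absolute constants, the worst-case cost of a fixed regret is $e^{\Theta(\kappa)}$, up to a polynomial factor in $\sigma$. An exact deterministic solver does not help. A single noisy direction can therefore make the cost exponential in $d$. For suitable $M$ and $\sigma$, approximating the optimal cost is also NP-hard.
3. If $\Sigma\succ0$ and $\sigma\le\sigma_0(M)$, then $N$ open-loop solutions give the optimal stochastic control at a given state with error $O(\sigma^2N^{-1/2+\eta})$. In high dimension, error of order $\sigma^2N^{-1/2}$ is unavoidable.

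To our knowledge, the threshold, the role of $\kappa$, and the trade-off in the third item are new. We locate the threshold only up to constants. The constants in the upper bounds are very large, so these are complexity results and we do not propose the algorithm for practical use.

Several tools are borrowed. Our estimator combines multilevel Monte Carlo [16], the multilevel Picard idea [8], and its pathwise version [17]. Iteration on the feedback and continuation over short time blocks are familiar from forward–backward equations [18], [19]. Hiding a small well from an oracle is a classical device [20]. The new point in our lower bound is a well that becomes worth reaching only in the presence of noise.

Section II formulates the problem and outlines the argument. Section III develops the estimates, the algorithm and the hard instances. Section IV contains the main theorems. The longer proofs are in the Appendix.

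## II. PRELIMINARIES

### A. Problem Formulation

We normalize the horizon to $T=1$, the control weight to the identity, and the initial state to $x_0=0$. With $W=\epsilon w$, the dynamics are
$$dx=(f(x)+g(x)u)\,dt+dW.\tag{2}$$
The matrix $g(x)$ is $d\times d$ and may be singular, so underactuated systems are included. The covariance $\Sigma$ may also be singular. Admissible controls are nonanticipative, possibly randomized, and satisfy $\mathbb E\int|u|^2dt<\infty$.

Vectors carry the Euclidean norm and derivatives carry the induced operator norms. For a random vector $Z$, we write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. Fix $M\ge1$.

**Assumption 1 (A1).** *Cost Structure.* The cost of a control is
$$\mathcal J(u)=\mathbb E\Big[\int_0^1\big(l(x_t)+\tfrac12|u_t|^2\big)dt+c_T(x_1)\Big].$$

Let $J(t,x)$ be the optimal cost-to-go, and let $\phi(t,x)$ be the optimal cost-to-go when $\Sigma=0$. The *regret* of $u$ is $\mathcal J(u)-J(0,0)$.

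**Assumption 2 (A2).** *Smooth Data.* The functions $f,g,l,c_T$ are smooth, and each of their derivatives of positive order is bounded. The derivatives of orders one to four are bounded by $M$. Also $|f(0)|\le M$ and $\|g(x)\|\le M$.

**Assumption 3 (A3).** *Smooth Deterministic Cost-to-Go.* For every $t$, the function $\phi(t,\cdot)$ is differentiable and its gradient is $M$-Lipschitz.

We denote this class of problems by $\mathcal P_d(M)$. No convexity is assumed. Unless stated otherwise, $C$ denotes a constant that depends only on $M$ and, where it appears, on $\eta$. In particular, it does not depend on $d$ or $\Sigma$.

Put
$$H(x,p)=l(x)+f(x)\cdot p-\tfrac12|g(x)^{\mathsf T}p|^2,\qquad b=\nabla_pH=f-gg^{\mathsf T}p,\qquad h=\nabla_xH.$$
The stochastic HJB equation is
$$\partial_tJ+H(x,\nabla J)+\tfrac12\operatorname{tr}(\Sigma D^2J)=0,\qquad J(1,\cdot)=c_T.\tag{3}$$
When $J$ is smooth, the optimal feedback is $u^*=-g^{\mathsf T}\nabla J$. By *MPC* we mean the feedback $u^d=-g^{\mathsf T}\nabla\phi$, which is shrinking horizon MPC with continuous replanning.

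### B. The Computational Model

A *query* at $(t,x)$ returns the values and first derivatives of $f,g,l,c_T$ at $x$. It also returns the solution of the deterministic open-loop problem from $(t,x)$, in the form of its cost $\phi(t,x)$ and initial co-state $\nabla\phi(t,x)$.

A *controller* knows $d$, $\Sigma$ and $M$, observes the state, and may use randomness and exact real arithmetic. Any other information about the problem comes from adaptively chosen queries. Let $N^*(\Sigma,\rho)$ be the least $N$ for which some controller, making at most $N$ queries in total, has regret at most $\rho$ on every problem in $\mathcal P_d(M)$.

### C. Heuristic Overview

The quantity that governs our upper bounds is $K=\sup\|D^2J\|$. In Section III-A we bound it in two ways. At low noise, $J$ inherits the smoothness of $\phi$. At any nondegenerate noise level, diffusion gives $K=O(1+1/\lambda_1)$.

In Section III-B we compute the co-state $\nabla J$ by simulation along stochastic characteristics. The cost is exponential in $K$ and independent of $d$.

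In Section III-C we turn these estimates into a controller. The controller may add a little artificial noise to the $\kappa$ quiet directions. This gives $K=O(\kappa+1)$ at a small, fixed loss.

In Section III-D we show that noise can create hardness. A reward is available only while a strongly damped variable $z$ lies in a shell. Without noise, $z$ crosses the shell quickly, the reward is negligible, and the problem is convex. With enough noise, $z$ is in the shell most of the time. It then pays to move a second variable $y$ to a hidden location among the quiet directions.

## III. A DIMENSION-FREE ANALYSIS OF OPTIMAL FEEDBACK CONTROL

### A. Bounds on the Stochastic Cost-to-Go

**Lemma 1.** Assume A1, A2 and $\Sigma\succ0$. Then $J$ is a classical solution of (3), and its spatial derivatives of every positive order are bounded. Moreover, $|\nabla J|\le P$ for a constant $P=P(M)$.

Write $p=\nabla J$, and let
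$$\mathcal L=\partial_t+b(x,p(t,x))\cdot\nabla+\tfrac12\operatorname{tr}(\Sigma D^2)$$
be the generator of the optimal closed loop. Differentiating (3) gives $\mathcal Lp=-h(x,p)$. Hence, for $t\le s\le1$,
$$\begin{aligned}X_s&=x+\int_t^sb(X_r,p(r,X_r))\,dr+W_s-W_t,\\ p(t,x)&=\mathbb E\Big[p(s,X_s)+\int_t^sh(X_r,p(r,X_r))\,dr\Big].\end{aligned}\tag{4}$$
These are the stochastic counterparts of the characteristic equations used in [1]. Itô's formula also gives
$$\mathcal J(u)-J(0,0)=\tfrac12\,\mathbb E\int_0^1|u_t-u^*(t,x_t)|^2dt.\tag{5}$$

**Proposition 1.** Assume A1, A2 and $\Sigma\succ0$.

(a) We have $\|D^2J\|\le C(1+1/\lambda_1)$.

(b) There is $\sigma_0=\sigma_0(M)\in(0,1]$ such that, if A3 holds and $\sigma\le2\sigma_0$, then $\|D^2J\|\le M+1$.

(c) Under A3, $\phi$ is a smooth solution of (3) with $\Sigma=0$. Its spatial derivatives of orders one to four are bounded by $C$.

### B. A Multilevel Estimator of the Co-State

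We shall apply one estimator to two systems of the form (4), so we describe it in slightly greater generality. Let
$$F(t,x,q,e)=\big(b(t,x,q),\,h(t,x,q,e)\big)$$
be continuous in $(t,x,q)$, where $e$ is a random parameter with finitely many values. Suppose that $K,L,A\ge1$ and that the following hold.

* **(H1)** $|F(t,x,q,e)-F(t,x',q',e)|\le L(|x-x'|+|q-q'|)$, $|F(t,0,0,e)|\le A$, and $\sigma\le A$.
* **(H2)** The continuous function $p$ satisfies (4) for these coefficients, with $h$ averaged over $e$. It is $K$-Lipschitz in $x$, and $|p(t,0)|\le A$.

Below, $\operatorname{Avg}_n$ denotes an average of $n$ samples.

---

**Algorithm 1: Multilevel co-state estimator $\hat p_n(t,x)$**

*Given:* $\theta\le1/8$ with $1/\theta$ an integer. Set $S=2\theta^{-2}$ and $m=\lceil6LK\theta^{-3}\rceil$. For $t<1$, let $t^+$ be the first multiple of $1/m$ strictly greater than $t$.

1. If $t=1$, return $p(1,x)$. If $t<1$ and $n=0$, return $0$.
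2. Otherwise return
$$\hat p_n(t,x)=\sum_{k=0}^n\operatorname{Avg}_{S^{n+1-k}}\big[Y^k-Y^{k-1}\big],$$
where each sample comes from an independent rollout of depth $k$.

*Rollout of depth $k$:*

1. Draw one path $W$ on $[t,t^+]$. Set $\Xi^0_s=(X^0_s,I^0_s)=(x+W_s-W_t,\,0)$.
2. For $\ell=1,\dots,k$, define $\Xi^\ell_s=(X^\ell_s,I^\ell_s)$ for all $s\in[t,t^+]$ by
$$\Xi^\ell_s=\Xi^0_s+(t^+-t)\sum_{i=0}^{\ell-1}\operatorname{Avg}_{S^{\ell-1-i}}\big[\mathbf 1_{\{r\le s\}}(F^i_r-F^{i-1}_r)\big].$$
Here $F^i_r=F(r,X^i_r,\hat p_i(r,X^i_r),e)$ and $F^{-1}_r=0$. Each sample draws its own uniform $r\in[t,t^+)$ and its own $e$.
3. Return $Y^k-Y^{k-1}$, where $Y^\ell=I^\ell_{t^+}+\hat p_{\ell+1}(t^+,X^\ell_{t^+})$ and $Y^{-1}=0$.

Every recursive call uses fresh randomness.

---

**Proposition 2.** Assume (H1) and (H2), and let $\eta>0$ and $\delta\in(0,1]$. For suitable $\theta$ and $n$,
$$\|\hat p_n(t,x)-p(t,x)\|_2\le\delta K(A+|x|)\quad\text{for all }(t,x).$$
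The estimator uses at most $e^{C_\eta LK}\delta^{-2-\eta}$ evaluations of $F$ and $p(1,\cdot)$, where $C_\eta$ depends only on $\eta$.

**Remark 1.** The proof compares every simulated path with the exact closed-loop path driven by the same noise. It therefore needs no regularity of the iterates and no inverse of $\Sigma$. Each path is $W$ plus a step function, and $W$ can be sampled on demand by Brownian bridges. Once $\Sigma$ is diagonalized, the arithmetic work is polynomial in $d$ and in the number of evaluations.

### C. From Co-States to a Controller

Let $W^a$ be an artificial Wiener process, independent of $W$, with covariance $\Sigma_a$. Suppose that $\operatorname{tr}\Sigma_a\le\zeta^2\le1$ and $\Sigma'=\Sigma+\Sigma_a\succ0$. Let $J'$ be the cost-to-go for $\Sigma'$, and suppose $\|D^2J'\|\le K$ with $K\ge1$.

Put $\tilde x=x+W^a$, and let $\Pi$ be the projection onto the ball of radius $P$. Take decision times $t_i=i\Delta$, where $1/\Delta$ is an integer, and apply
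$$u_t=-g(\tilde x_{t_i})^{\mathsf T}\,\Pi\hat p(t_i,\tilde x_{t_i}),\qquad t_i\le t<t_{i+1}.\tag{6}$$

**Lemma 2.** Assume A1 and A2. Suppose that each call of $\hat p$ uses fresh randomness and satisfies $\|\hat p(t,x)-\nabla J'(t,x)\|_2\le\delta K(1+\sigma+|x|)$. Then the regret of (6) on the original system (2) is at most
$$C\zeta+CK^2(1+\sigma^2)(\delta^2+\Delta).$$

### D. Loss of Tractability in Stochastic Control

In an eigenbasis of $\Sigma$, write $x=(y,z)$, where $y\in\mathbb R^k$ corresponds to $\lambda_1,\dots,\lambda_k$. Fix $a\in(0,1/2]$. Choose smooth radial functions $\psi$ and $\chi$ with values in $[0,1]$, whose profiles do not depend on the dimension, such that:

* $\psi(y)=1$ for $|y|\le a/2$, and $\psi(y)=0$ for $|y|\ge a$;
* $\chi(z)=1$ for $1/40\le|z|\le4$, and $\chi(z)=0$ unless $1/50<|z|<5$.

Let $\mathcal V$ be a set of unit vectors in $\mathbb R^k$ at mutual distances greater than $2a$. Define the problem $\mathsf P_{\mathcal V}$ by
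$$f(y,z)=(0,-\mu z),\quad g=I,\quad c_T=0,\quad l(y,z)=-12\,\chi(z/r_0)\sum_{v\in\mathcal V}\psi(y-v).\tag{7}$$
The wells have disjoint supports. For $r_0\ge1$, the derivatives of $l$ of orders one to four are therefore bounded by a constant $B=B(a)\ge1$. We set
$$\mu=48B,\qquad r_0^2=\frac{\lambda_{k+1}+\dots+\lambda_d}{2\mu}.$$

**Proposition 3.** Suppose that $\lambda_1+\dots+\lambda_k\le a^2/16$ and $\sigma^2\ge1+5000\mu$.

(a) The problem $\mathsf P_{\mathcal V}$ belongs to $\mathcal P_d(\mu)$. From every $(t,x)$, the deterministic optimal control satisfies $|u|\le B$, and the deterministic cost is strongly convex on the set of such controls.

(b) If $|y-v|\ge a$ for all $v\in\mathcal V$, then $\phi(t,y,z)=0$ and $\nabla\phi(t,y,z)=0$.

(c) If $\mathcal V$ is empty, then $J(0,0)=0$. Otherwise $J(0,0)\le-2$.

## IV. THE COMPLEXITY OF STOCHASTIC OPTIMAL CONTROL

**Theorem 1.** *The Noise Threshold.* Consider the class $\mathcal P_d(M)$. Let $\Sigma\succeq0$, $\rho\in(0,1]$ and $\eta>0$.

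(a) If $\sigma\le\sigma_0(M)$, then $N^*(\Sigma,\rho)\le C\rho^{-2-\eta}$.

(b) For every $\Sigma$, with the convention $1/0=\infty$,
$$N^*(\Sigma,\rho)\le\exp\Big(C\min\Big\{\frac{\kappa+1}{\rho^2},\,1+\frac1{\lambda_1}\Big\}\Big)\Big(\frac{1+\sigma^2}{\rho}\Big)^{2+\eta}.$$

(c) There are absolute constants $M_0$ and $\sigma_1$ such that, if $M\ge M_0$ and $\sigma\ge\sigma_1$, then
$$N^*(\Sigma,\rho)\ge\tfrac1{18}e^{\kappa/171}-1.$$

The controllers in (a) and (b) do not use the open-loop solutions returned by the queries.

*Proof:* For the upper bounds, let $\zeta=c\rho$ with $c=c(M)\le\sigma_0$ so small that the first term in Lemma 2 is at most $\rho/2$.

For (a), take $\Sigma_a=(\zeta^2/d)I$. Proposition 1(b) gives $K=M+1$.

For (b), let $\Sigma_a$ be $\zeta^2/(\kappa+1)$ times the projection onto the first $\kappa$ eigenvectors. If $\kappa<d$, definition (1) implies $\lambda_{\kappa+1}>1/(\kappa+1)$. Thus $\Sigma'\succeq\zeta^2I/(\kappa+1)$ in all cases, and Proposition 1(a) gives $K\le C(\kappa+1)/\rho^2$. If $\lambda_1>0$, we may instead take $\Sigma_a=0$ and obtain $K\le C(1+1/\lambda_1)$.

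In each case, apply Proposition 2 to $\nabla J'$ with $F(x,q)=(b,h)(x,\Pi q)$. Its hypotheses hold with $L=C$ and $A=C(1+\sigma)$. Each evaluation of $F$ or $\nabla c_T$ takes one query. Choose
$$\Delta^{-1}=\delta^{-2}=\lceil CK^2(1+\sigma^2)/\rho\rceil.$$
By Lemma 2 the regret is at most $\rho$. The number of queries is at most $\Delta^{-1}(1+e^{CK}\delta^{-2-\eta})$, which proves (a) and (b).

For (c), take $a=1/2$, $M_0=\mu$, $\sigma_1^2=1+5000\mu$ and $k=\lfloor\kappa/64\rfloor$. The claim is trivial if $k=0$. Otherwise $\lambda_1+\dots+\lambda_k\le k/\kappa\le1/64$, so Proposition 3 applies.

Let $v$ be uniform on $\{\pm k^{-1/2}\}^k$. If $|y-v|<1/2$, then $v\cdot y/|y|>\sqrt3/2$. Hoeffding's inequality gives, for every fixed $y$,
$$\mathbb P(|y-v|<1/2)\le e^{-3k/8}.\tag{8}$$

Run an $N$-query controller on $\mathsf P_\emptyset$ and on $\mathsf P_{\{v\}}$ with the same noise and random seed. The first run is independent of $v$. The two problems have the same dynamics. By Proposition 3(b), they also give the same answer to every query with $|y-v|\ge1/2$. Hence the runs differ with probability at most $Ne^{-3k/8}$.

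Inequality (8) also applies to the state of the first run at each time. Since $l\ge-12$, the cost on $\mathsf P_{\{v\}}$ satisfies
$$\mathbb E_v\,\mathcal J(u)\ge-12(N+1)e^{-3k/8}.\tag{9}$$
The optimal cost is at most $-2$. Regret at most one therefore requires $N+1\ge e^{3k/8}/12\ge e^{\kappa/171}/18$. ∎

For rank-one noise with $\sigma\ge\sigma_1$, we have $\kappa=d-1$, so the lower bound is exponential in the state dimension. For isotropic noise the picture is as follows.

**Corollary 1.** *Isotropic Noise.* Let $Q=I$ and $M\ge M_0$, and fix $\rho\in(0,1]$. For $\epsilon\le\sigma_0/\sqrt d$, the complexity $N^*$ is bounded independently of $d$. For $\sigma_1/\sqrt d\le\epsilon\le1$,
$$\tfrac1{18}e^{\lfloor\epsilon^{-2}\rfloor/171}-1\le N^*\le e^{C/\epsilon^2}(2d/\rho)^{2+\eta}.$$
In the latter range, $N^*$ is polynomially bounded in $d$ if and only if $\epsilon^{-2}=O(\log d)$.

*Proof:* Here $\sigma^2=\epsilon^2d$, $\lambda_1=\epsilon^2$ and $\kappa=\min\{d,\lfloor\epsilon^{-2}\rfloor\}$. ∎

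Thus the complexity is not monotone in the noise. It rises from a constant to $e^{\Theta(d)}$ at $\epsilon\asymp d^{-1/2}$, and is polynomial again from $\epsilon\asymp(\log d)^{-1/2}$.

**Corollary 2.** *Improving on MPC Is Hard.* Let $\sigma\ge\sigma_1$ and $\kappa\ge64$, and consider the problems $\mathsf P_{\{v\}}$ in the proof of Theorem 1(c). The regret of MPC is at least $2-12e^{-\kappa/16}$. On average over $v$, no $N$-query controller improves on the cost of MPC by more than $C(N+1)e^{-\kappa/171}$.

*Proof:* MPC applies $u=0$ until $y$ enters the well, which requires $v\cdot y$ to reach $1/2$. The variance rate of $v\cdot y$ is at most $\lambda_k\le1/(\kappa-k+1)\le2/\kappa$. The Gaussian maximal inequality bounds the probability of entry by $e^{-\kappa/16}$. The cost of MPC therefore lies between $-12e^{-\kappa/16}$ and $\frac12B^2e^{-\kappa/16}$. Compare this with (9) and Proposition 3(c). ∎

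The hardness persists when the model is given explicitly.

**Corollary 3.** *NP-Hardness.* There are absolute constants $M$ and $\sigma$ for which it is NP-hard to approximate $J(0,0)$ with error less than one. This holds for problems in $\mathcal P_d(M)$ with $\Sigma=(\sigma^2/d)I$, whose data are given by polynomial-time programs.

*Proof:* There are an absolute $a\in(0,1/2]$ and binary codes with $n$ message bits and length $k=O(n)$ that can be encoded, and decoded from any $a^2k$ errors, in polynomial time [21]. Regard the codewords as points of $\{\pm k^{-1/2}\}^k$. Their mutual distances exceed $2a$.

Given a Boolean formula in $n$ variables, let $\mathcal V$ consist of the encodings of its satisfying assignments. A point $y$ within distance $a$ of a codeword has at most $a^2k$ wrong signs. So $l$ and its derivatives can be evaluated in polynomial time: decode the signs of $y$, test the assignment, and evaluate one well.

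Take $\sigma^2\ge1+5000\mu$ and $d=\lceil16\sigma^2k/a^2\rceil$. By Proposition 3, $J(0,0)\le-2$ if the formula is satisfiable, and $J(0,0)=0$ otherwise. ∎

Below the threshold, we can say how much each additional open-loop solution is worth.

**Theorem 2.** *The Value of $N$ Open-Loop Solutions.* Let $0<\sigma\le\sigma_0(M)$, $\eta\in(0,1/2)$ and $N\ge1$.

(a) For every problem in $\mathcal P_d(M)$ and every $\Sigma\succ0$ with trace $\sigma^2$, we have $|u^d-u^*|\le C\sigma^2$. The regret of MPC is at most $C\sigma^4$.

(b) Under the same conditions, an estimator with at most $N$ queries achieves
$$\|\hat u(t,x)-u^*(t,x)\|_2\le C(1+|x|)\,\sigma^2N^{-1/2+\eta}.$$
A controller with $N$ queries per decision and decision interval $\Delta$ achieves regret at most $C(\sigma^4N^{-1+2\eta}+\Delta)$.

(c) There is an absolute $c>0$ with the following property. For all sufficiently large even $d$ and $\Sigma=(\sigma^2/d)I$, every estimator with $N$ queries has
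$$\|\hat u-u^*(0,0)\|_2\ge c\,\sigma^2N^{-1/2}$$
on some problem in $\mathcal P_d(1)$.

The proof is in the Appendix. Part (a) is a dimension-free form of the fourth-order estimate of [1], [2].

**Stochastic MPC.** For $Q=I$, the bound in Theorem 2(a) is $C\epsilon^4d^2$. It stops being small at $\epsilon\asymp d^{-1/2}$, which is the scale at which the curse of dimensionality appears. Below this scale, the loss of the perturbation structure observed in [1] does not cause intractability. Above it, MPC can be far from optimal, yet Corollary 2 shows that doing appreciably better can cost $e^{\Omega(\kappa)}$ queries.

**Reinforcement Learning.** Theorem 1(c) applies to any method that learns from evaluations of the model or from sampled rollouts, with each evaluated state counted as a query. It does not depend on the function approximator, and it allows access to the exact deterministic cost-to-go.

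## V. CONCLUSION

Under A1–A3, the worst-case cost of stochastic control is governed by two numbers. The noise power $\operatorname{tr}\Sigma$ determines whether smoothness of the deterministic problem guarantees tractability. When it does not, the quiet dimension $\kappa$ determines the exponent.

We have not determined the complexity in the range $\sigma_0<\sigma<\sigma_1$, or the optimal dependence on $\rho$ in Theorem 1. Constraints, state-dependent noise, and costs with unbounded gradients lie outside the class studied here.

## APPENDIX: DETAILED PROOFS OF RESULTS

We use one consequence of Itô's formula repeatedly. If $V$ is smooth, and $V$, $\nabla V$ and $\mathcal LV$ are bounded, then
$$\|V(t)\|_\infty\le\|V(s)\|_\infty+\int_t^s\|\mathcal LV(r)\|_\infty\,dr,\qquad t\le s.\tag{10}$$

Let $\mathsf T_t$ be the semigroup of the uncontrolled system $dZ=f(Z)dt+dW$. For $\Sigma\succ0$, the Bismut–Elworthy–Li formula [22] reads
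$$\partial_e\mathsf T_tV(x)=\frac1t\,\mathbb E\Big[V(Z_t)\int_0^t(\Sigma^{-1}\partial_eZ_s)\cdot dW_s\Big].$$
For a unit vector $e$ and $s\le1$, we have $|\partial_eZ_s|\le\exp(M)$. Hence, for $t\le1$,
$$|\nabla\mathsf T_tV|\le C(\lambda_1t)^{-1/2}\|V\|_\infty,\qquad|\nabla\mathsf T_tV|\le C\|\nabla V\|_\infty,\tag{11}$$
where the second bound follows from the chain rule.

### Proof of Lemma 1

*Local existence.* In this step, constants may depend on the problem and on $\Sigma$. Let $\mathcal X_k$ be the space of $C^k$ functions with finite norm $|V(0)|+\sum_{i=1}^k\|D^iV\|_\infty$, and fix $k\ge4$.

The operators $\mathsf T_t$ are uniformly bounded on $\mathcal X_k$, and they map $\mathcal X_{k-1}$ into $\mathcal X_k$ with norm $O(t^{-1/2})$. To see the latter, differentiate the formula above $k-1$ times. The stochastic integrals have mean zero, so an undifferentiated factor $V(Z_t)$ may be centered.

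The map $\mathcal N(V)=l-\frac12|g^{\mathsf T}\nabla V|^2$ is locally Lipschitz from $\mathcal X_k$ to $\mathcal X_{k-1}$. A contraction argument therefore solves
$$J(t)=\mathsf T_{1-t}c_T+\int_t^1\mathsf T_{s-t}\,\mathcal N(J(s))\,ds$$
near $t=1$. The solution is classical, and the verification identity (5) identifies it with the cost-to-go.

As long as $\nabla J$ is bounded, interpolation gives $\|\mathcal N(J)\|_{\mathcal X_{k-1}}\le C'(1+\|J\|_{\mathcal X_k})$. The singular Gronwall inequality then prevents blow-up in $\mathcal X_k$. Since $k$ is arbitrary, it remains to prove $|\nabla J|\le P(M)$ on the interval of existence.

*Gradient bound.* Compare the optimal path from $(t,x)$ with the uncontrolled path driven by the same noise. Their distance is at most $Me^M\int_t^1|u^*|ds$. Optimality gives
$$\tfrac12\,\mathbb E\int_t^1|u^*|^2ds\le2M^2e^M\,\mathbb E\int_t^1|u^*|ds.$$
Thus $\mathbb E\int_t^1|u^*|^2ds\le E_0:=16M^4e^{2M}$ from every starting point.

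Khasminskii's lemma [23] states that a nonnegative additive functional of a Markov process, whose mean is at most $1/2$ from every starting point, has exponential moment at most $2$. Apply it to $\int|u^*|^2/(2E_0)$. Young's inequality then gives
$$\mathbb E\exp\Big(M\int_t^1|u^*|ds\Big)\le2e^{M^2E_0/2}.$$

Now $h=\nabla l+\mathcal A^{\mathsf T}p$, where $\mathcal A=D_x(f+gu)|_{u=u^*}$ and $\|\mathcal A\|\le M(1+|u^*|)$. Let $\dot\Phi=\mathcal A\Phi$ along the optimal path, with $\Phi_t=I$. Itô's formula for $\Phi^{\mathsf T}p$ gives
$$p(t,x)=\mathbb E\Big[\Phi_1^{\mathsf T}\nabla c_T(X_1)+\int_t^1\Phi_s^{\mathsf T}\nabla l(X_s)\,ds\Big].$$
Hence $|p|\le P:=4Me^{M+M^2E_0/2}$. ∎

### Proof of Proposition 1

(a) Let $\bar K=\sup\|D^2J\|$, which is finite by Lemma 1. For a unit vector $e$, the function $V=\partial_eJ$ satisfies
$$V(t)=\mathsf T_sV(t+s)+\int_0^s\mathsf T_r\gamma(t+r)\,dr,\qquad\gamma=h\cdot e+(gu^*)\cdot\nabla V.$$
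We have $|V|\le P$ and $|\gamma|\le C(1+\bar K)$. Given $\tau>0$, take $s=\min\{\tau,1-t\}$. Apply the first bound in (11) to the integral. For the other term, use the first bound if $s=\tau$ and the second if $t+s=1$. This yields
$$\bar K\le C+C(\lambda_1\tau)^{-1/2}+C_1(1+\bar K)(\tau/\lambda_1)^{1/2}.$$
The choice $\tau=\lambda_1/(4C_1^2)$ proves (a).

(b) Let $t_0$ be the smallest time such that $\|D^2J\|\le M+1$ on $[t_0,1]$. We improve the bound on this interval.

Differentiate (3) $k\ge3$ times in a unit direction $e$. The terms of order higher than $k$ belong to $\mathcal L\partial_e^kJ$. The only other spatial term containing $D^kJ$ is
$$k\,D^2H\big[(e,D^2Je),\,(0,\nabla\partial_e^{k-1}J)\big],$$
which is linear in $D^kJ$. Hence
$$|\mathcal L\partial_e^kJ|\le C_k'(1+\|D^kJ(t)\|_\infty).$$
Here $C_k'$ depends only on $M$, on bounds for the derivatives of the data up to order $k$, and on bounds for $\nabla J,\dots,D^{k-1}J$.

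By polarization, $\|D^kJ\|\le(k^k/k!)\sup_e|\partial_e^kJ|$. So (10) and Gronwall's inequality bound $D^kJ$ on $[t_0,1]$, inductively in $k$ and independently of $\Sigma$. For $k=3,4$, the resulting bounds $C_3,C_4$ depend only on $M$.

On $[t_0,1]$ the diffusion term in (3) is at most $(M+1)\sigma^2/2$ in absolute value. Thus $J$ solves the deterministic HJB equation with a running cost perturbed by at most this amount. Deterministic verification gives
$$|J-\phi|\le(M+1)\sigma^2/2.\tag{12}$$

Compare $\partial_e^2J$ with its central second difference of step $r$. By A3, the corresponding difference of $\phi$ is at most $M$ in absolute value. Therefore
$$|\partial_e^2J|\le M+2(M+1)\sigma^2r^{-2}+C_3r.$$
Take $r=1/(4C_3)$, and choose $\sigma_0\le1$ with $8(M+1)\sigma_0^2r^{-2}\le1/4$. For $\sigma\le2\sigma_0$, we obtain $\|D^2J\|\le M+1/2$ on $[t_0,1]$.

By Lemma 1, $\mathcal L\partial_e^2J$ is bounded on $[0,1]\times\mathbb R^d$, uniformly in $e$. If $t_0>0$, then (10) would extend the bound $M+1$ to earlier times. Hence $t_0=0$.

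(c) Apply (b) with $\Sigma=sI$ and let $s\downarrow0$. By (12), $J\to\phi$ uniformly. The spatial derivatives of every positive order are bounded uniformly in $s$, so they converge uniformly by interpolation. The equation and the bounds pass to the limit. ∎

### Proof of Proposition 2

Put $\tau=1/m$, so that $6LK\tau\le\theta^3$, and let $\omega(x)=A+|x|$. Assign to $t<1$ the block index $j=m(1-t^+)+1$, and to $t=1$ the index $j=0$. A call with indices $(j,n)$ makes only calls with indices $(j,n')$, $n'<n$, or $(j-1,n')$. We prove by lexicographic induction that
$$\|\hat p_n(t,x)-p(t,x)\|_2\le K\theta^n\omega(x).\tag{13}$$
This holds for $j=0$ and for $n=0$. Now fix $(t,x)$ with $j,n\ge1$, and write $\omega=\omega(x)$.

*The exact path.* Let $X$ solve (4) with the noise of a given rollout. Put $F_r=F(r,X_r,p(r,X_r),e)$ and
$$\Xi_s=(X_s,I_s)=\Xi_s^0+\int_t^s\mathbb E_eF_r\,dr.$$
We have $|F_r|\le2LK\omega(X_r)$. Gronwall's inequality gives
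$$\|\omega(X_s)\|_2\le(1+\sqrt\tau)e^{2LK\tau}\omega\le\tfrac32\omega,\qquad\|F_r\|_2\le3LK\omega.$$

*The simulated paths.* We claim that, for $\ell\le n$ and $s\in[t,t^+]$,
$$\|\Xi^\ell_s-\Xi_s\|_2\le\theta^{\ell+1}\omega.\tag{14}$$
For $\ell=0$, the left side is at most $3LK\tau\omega\le\theta\omega$.

Suppose (14) holds for all $i<\ell$. Then $\|\omega(X^i_r)\|_2\le2\omega$. Apply (13) conditionally on $X_r^i$ to obtain
$$\|F^i_r-F_r\|_2\le L(\theta^{i+1}+2K\theta^i+K\theta^{i+1})\omega\le3LK\theta^i\omega.$$
The final bound also holds for $i=-1$. Hence $\|F^i_r-F^{i-1}_r\|_2\le4LK\theta^{i-1}\omega$.

Condition on $W,\Xi^0,\dots,\Xi^{\ell-1}$. The samples defining $\Xi^\ell_s$ are then independent, and their means telescope. The conditional mean of $\Xi^\ell_s-\Xi_s$ is that of $\int_t^s(F^{\ell-1}_r-F_r)dr$. Adding its mean square to the mean conditional variance gives
$$\|\Xi^\ell_s-\Xi_s\|_2^2\le(LK\tau\omega)^2\Big(9\theta^{2\ell-2}+16\sum_{i=0}^{\ell-1}\frac{\theta^{2i-2}}{S^{\ell-1-i}}\Big)\le33(LK\tau\omega)^2\theta^{2\ell-4}.$$
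Since $6LK\tau\le\theta^3$, this proves (14).

*The estimator.* Let $Y=I_{t^+}+p(t^+,X_{t^+})$, so that $\mathbb EY=p(t,x)$. By (14), and by (13) in block $j-1$,
$$\|Y^k-Y\|_2\le(1+2K+K)\theta^{k+1}\omega\le4K\theta^{k+1}\omega.$$
The final bound again holds for $k=-1$. Thus $\|Y^k-Y^{k-1}\|_2\le5K\theta^k\omega$. The mean of $\hat p_n$ is $\mathbb EY^n$, so
$$\|\hat p_n-p\|_2^2\le K^2\omega^2\Big(16\theta^{2n+2}+25\sum_{k=0}^n\frac{\theta^{2k}}{S^{n+1-k}}\Big)\le41K^2\omega^2\theta^{2n+2}.$$
As $41\theta^2\le1$, this proves (13).

*The cost.* Let $\mathcal C(j,n)$ be the largest number of evaluations in a call with these indices, and put $\Lambda=40S$. We show that $1+\mathcal C(j,n)\le2\Lambda^{n+2j}$. This is clear for $j=0$ and for $n=0$.

By induction, constructing $\Xi^\ell$ costs at most
$$\sum_{i<\ell}4S^{\ell-1-i}\Lambda^{i+2j}\le8\Lambda^{\ell-1+2j}.$$
The paths in a rollout of depth $k$ therefore cost at most $16\Lambda^{k-1+2j}$. Its calls at $t^+$ cost at most $4\Lambda^{k-1+2j}$. Consequently,
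$$\mathcal C(j,n)\le\sum_{k=0}^n20S^{n+1-k}\Lambda^{k-1+2j}\le40S\Lambda^{n-1+2j}=\Lambda^{n+2j}.$$

Choose $\theta$ so small that $\Lambda=80\theta^{-2}\le\theta^{-2-\eta}$. Take the least $n$ with $\theta^n\le\delta$. The cost is at most $2\Lambda^{2m+1}\delta^{-2-\eta}$, and $m\le7LK\theta^{-3}$. ∎

### Proof of Lemma 2

Let $u'=-g^{\mathsf T}\nabla J'$. For any admissible $u$, put $D^2=\mathbb E\int_0^1|u_t-u'(t,\tilde x_t)|^2dt$. The process $\tilde x$ has noise covariance $\Sigma'$. Its drift and the costs are evaluated at $x$, and $\|x_t-\tilde x_t\|_2\le\zeta$.

Apply Itô's formula to $J'(t,\tilde x_t)$. Using $|\nabla J'|\le P$, the Lipschitz bounds on the data, and $|u'|\le MP$, we get
$$\big|\mathcal J(u)-J'(0,0)-\tfrac12D^2\big|\le C\zeta\Big(1+\Big(\mathbb E\int_0^1|u|^2dt\Big)^{1/2}\Big)\le C\zeta+\tfrac14D^2.$$
Taking the infimum over $u$ shows that $J(0,0)\ge J'(0,0)-C\zeta$. The regret of any $u$ is therefore at most $C\zeta+D^2$.

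The control (6) is bounded by $MP$. Hence $\|\tilde x_t\|_2\le C(1+\sigma)$, and $\|\tilde x_t-\tilde x_{t_i}\|_2\le C(1+\sigma)\sqrt\Delta$ on each decision interval. The function $u'$ is $CK$-Lipschitz in $x$. From (4) and $|h|\le C$,
$$|\nabla J'(s,x)-\nabla J'(t,x)|\le CK(1+\sigma+|x|)\,|s-t|^{1/2}.$$
The projection $\Pi$ does not increase the estimation error. Together these bounds give $D\le CK(1+\sigma)(\delta+\sqrt\Delta)$. ∎

### Proof of Proposition 3

The hypotheses imply $r_0\ge50$, and A2 holds with $M=\mu$.

(a) A deterministic optimal control exists by the direct method. The Minimum Principle expresses it as an integral of $-\nabla l$ against contractions, so $|u|\le B$.

Under any control with $|u|\le B$,
$$\frac d{ds}|z|\le-\mu|z|+B\le-\frac\mu2|z|\qquad\text{whenever }|z|\ge1.$$
The total time spent in the shell $r_0/50\le|z|\le5r_0$ is therefore at most $(2/\mu)\ln250\le12/\mu$.

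Write the deterministic cost from $(t,x)$ as $\mathcal F(x,u)=\frac12\|u\|_{L^2}^2+\mathcal G(x,u)$. The trajectory is affine in $(x,u)$, and its variation is at most $|\delta x|+\|\delta u\|_{L^2}$. On the convex set $\{|u|\le B\}$, the second variation satisfies
$$|\delta^2\mathcal G|\le\frac{24B}\mu\big(|\delta x|^2+\|\delta u\|_{L^2}^2\big)=\tfrac12\big(|\delta x|^2+\|\delta u\|_{L^2}^2\big).$$
Thus $\mathcal F$ is strongly convex in $u$, the function $\mathcal F+\frac14|x|^2$ is jointly convex, and $\mathcal F-\frac14|x|^2$ is concave in $x$. Minimizing over $u$ shows that $\phi+\frac14|x|^2$ is convex and $\phi-\frac14|x|^2$ is concave. So $\nabla\phi$ exists and is $\frac12$-Lipschitz, which gives A3.

(b) Under $u=0$ the component $y$ is constant, so $l$ and $\nabla l$ vanish along the trajectory. Hence $u=0$ is a critical point of the convex problem in (a), and $\phi(t,y,z)=0$. Since $l\le0$, we have $\phi\le0$ everywhere. The point is therefore a maximum of $\phi(t,\cdot)$, and the gradient vanishes there.

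(c) The empty case is immediate. Otherwise choose $v\in\mathcal V$. Apply $u=(2v,0)$ on $[0,1/2]$ and $u=0$ afterwards. The control cost is one. For $t\ge1/2$, we have $\mathbb E|y_t-v|^2\le a^2/16$, so $\mathbb P(|y_t-v|>a/2)\le1/4$.

Let $Z$ be a centered Gaussian vector whose covariance eigenvalues $\gamma_i$ sum to one. For $s>0$,
$$\mathbb P(|Z|^2\le s)\le e^{1/2}\,\mathbb Ee^{-|Z|^2/(2s)}=e^{1/2}\prod_i(1+\gamma_i/s)^{-1/2}\le\sqrt{es}.$$
For $t\ge1/2$, the vector $z_t$ is centered Gaussian and $\mathbb E|z_t|^2=r_0^2(1-e^{-2\mu t})\in[r_0^2/4,r_0^2]$. Hence
$$\mathbb P\big(|z_t|\notin[r_0/40,\,4r_0]\big)\le\sqrt e/20+1/16<1/4.$$
It follows that $\mathbb E\,l(x_t)\le-6$ for $t\ge1/2$. Since $l\le0$ at earlier times, the total cost is at most $1-3=-2$. ∎

### Proof of Theorem 2

(a) Put $p^0=\nabla\phi$ and $q=(p-p^0)/\sigma^2$. Let $e$ equal the $i$th unit eigenvector of $\Sigma$ with probability $\lambda_i/\sigma^2$. By Proposition 1(c), we may subtract the equations for $p$ and $p^0$. This gives
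$$\mathcal Lq=-\mathbb E_e\tilde h(t,x,q,e),\qquad q(1,\cdot)=0,\tag{15}$$
where
$$\tilde h=\frac{h(x,p^0+\sigma^2q)-h(x,p^0)}{\sigma^2}-D^2\phi\,gg^{\mathsf T}q+\tfrac12\partial_e^2p^0.$$
Since $|p|,|p^0|\le P$, the right side of (15) is bounded by $C(1+|q|)$. Inequality (10) and Gronwall's inequality give $|q|\le C_q$, with $C_q=C_q(M)$. Together with (5), this proves (a).

(b) The first term of $\tilde h$ equals $\int_0^1D_ph(x,p^0+s\sigma^2q)\,q\,ds$. By Proposition 1(c), both $\tilde h$ and $\tilde b=b(x,p^0+\sigma^2q)$ are $C$-Lipschitz in $(x,q)$ on $|q|\le C_q$. By Proposition 1(b), the drift in $\mathcal L$ is $C$-Lipschitz. Differentiating (15) and using (10) and Gronwall's inequality again, we obtain $\|Dq\|\le C$.

Compose $(\tilde b,\tilde h)$ with the projection of $q$ onto the ball of radius $C_q$. Then $q$ satisfies (H1) and (H2) with $K,L,A\le C$. Proposition 2 estimates it to within $C\delta(1+|x|)$ using $C\delta^{-2-\eta}$ evaluations.

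In each evaluation, replace $D^2\phi\,gg^{\mathsf T}q$ and $\partial_e^2p^0$ by finite differences of $\nabla\phi$ with step $s$. The evaluation then takes four queries and has error $O(s)$, uniformly in its arguments. The recursion is a finite composition of Lipschitz maps, and its branching does not depend on the computed states. A sufficiently small $s$ therefore makes the additional error at most $\delta$.

Set $\hat p=p^0+\sigma^2\hat q$ and $\hat u=-g^{\mathsf T}\Pi\hat p$, and take $\delta=(C/N)^{1/(2+\eta)}$. If $N$ is too small for this choice, use $\hat q=0$ and part (a). This proves the first assertion. The second follows from Lemma 2 with $\zeta=0$.

(c) Let $d=2k$ and $x=(y,z)\in\mathbb R^k\times\mathbb R^k$. Take $f=0$, $l=0$ and $g=\operatorname{diag}(I,0)$. Define
$$U_i=k^{-1/2}\big(G_i+N^{-1/2}\xi_iI\big),\qquad U(z)=(z^{\mathsf T}U_iz)_{i=1}^k,$$
where the $\xi_i$ and all entries of the $k\times k$ matrices $G_i$ are independent standard Gaussians. Let
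$$c_T(y,z)=\alpha\,\beta(|x|^2)\;y\cdot U(z),$$
where $\beta$ is a fixed smooth cutoff that equals one on $[0,4]$.

A standard net argument bounds the operator norm of the Gaussian tensor $(G_i)$ by an absolute constant times $\sqrt k$, with probability tending to one. Hence there are an absolute $\alpha>0$ and an event $E_k$, with $\mathbb P(E_k)\to1$, on which the tensor $(U_i)$ has bounded norm and the derivatives of $c_T$ of orders one to four are at most $1/2$. On $E_k$, for $t<1$,
$$\phi(t,y,z)=\min_{y'}\Big\{c_T(y',z)+\frac{|y'-y|^2}{2(1-t)}\Big\}$$
has a unique minimizer $y^*$, and $\nabla\phi=\nabla c_T(y^*,z)$. The relation $(y^*,z)=x-(1-t)g\nabla\phi$ shows that $\nabla\phi$ is $1$-Lipschitz. So the problem belongs to $\mathcal P_d(1)$.

*The optimal control.* Here $h=0$, so (4) gives $p(t,x)=\mathbb E\nabla c_T(X_1)$ and $|p|\le1/2$. Starting from the origin, $|X_1|\le1/2+|W_1|$. As $k\to\infty$, $|W_1|$ concentrates at $\sigma\le1$, so the cutoff contributes $o(1)$, uniformly on $E_k$.

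The component $z_1$ is uncontrolled and has covariance $\sigma^2I/(2k)$. The vector $(\operatorname{tr}G_i)_i$ has norm of order $k$. The $y$ component of the optimal control is thus
$$u_y^*(0,0)=-\frac{\alpha\sigma^2}{2k}(\operatorname{tr}U_i)_i+o(1)=-\frac{\alpha\sigma^2}{2\sqrt{Nk}}\,\xi+o(1),\tag{16}$$
where the last error tends to zero in probability.

*The information in $N$ queries.* The vector $U(z)$ determines $c_T(\cdot,z)$, and hence $y^*$. A query at $(t,y,z)$ can therefore be answered from $U(z)$, $\sum_iy_iU_i$ and $\sum_iy_i^*U_i$. Outside $E_k$, define the answers by the same formulas with a measurable choice of minimizer.

After $N$ queries, let $\mathcal Y$ be the span of all the $y$ and $y^*$, and let $\mathcal Z$ be the span of all the $z$. Their dimensions are at most $2N$ and $N$. Reveal in addition $z^{\mathsf T}U_iz'$ for all $i$ and all $z,z'\in\mathcal Z$.

All of this information consists of linear measurements of a Gaussian vector, each chosen from earlier answers and the independent random seed. The posterior is therefore the same as if those measurements had been fixed in advance.

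Choose orthonormal bases adapted to $\mathcal Y$ and $\mathcal Z$. Each coordinate of $\xi$ orthogonal to $\mathcal Y$ is observed only through at most $N$ independent variables of the form $N^{-1/2}\xi_i+\mathcal N(0,1)$. These coordinates are conditionally independent Gaussians with variance at least $1/2$. A Gaussian measure gives the most mass to the ball centered at its mean, so every estimate $\hat\xi$ satisfies
$$\mathbb P\big(|\hat\xi-\xi|\le\sqrt k/2\big)\le\mathbb P\big(\chi^2_{k-2N}\le k/2\big)\longrightarrow0.$$

By (16), every estimator of $u^*(0,0)$ has error at least $\alpha\sigma^2/(4\sqrt N)-o(1)$ with probability tending to one, uniformly over estimators. Averaging over $E_k$ gives, for large $k$, a problem in $\mathcal P_d(1)$ on which the root mean square error is at least $\alpha\sigma^2/(5\sqrt N)$. ∎
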